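\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BCR}{\mathrm{BCR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Computational--Statistical Gap\\ in Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
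\maketitle

\begin{abstract}
In Bayesian optimization (BO) with a Gaussian process (GP) prior, dynamic programming attains the smallest expected regret, and acquisition functions serve as tractable substitutes for it.
We show that, under standard complexity assumptions, no tractable substitute can match it.
This holds for the squared exponential kernel, zero mean, unit noise, and a finite domain $\cX$ listed in the input, so that posterior inference and acquisition maximization are easy.
First, for a known kernel, no quasi-polynomial-time algorithm comes within a factor $(\log|\cX|)^{1-\varepsilon}$ of the Bayes-optimal regret unless NP has randomized quasi-polynomial-time algorithms.
Under the randomized exponential time hypothesis, polynomial-time algorithms lose a factor $T^c$ at horizon $T$, for a constant $c>0$, and thus miss the optimal regret exponent.
Second, under the same hypothesis, a hyperprior on two candidate kernels forces an almost polynomial loss even when $|\cX|\le T$.
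With at most $T$ candidates, every polynomial-time algorithm incurs a constant fraction of the regret of ignoring the data, on instances where the optimal policy incurs a vanishing fraction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian optimization (BO) maximizes an expensive function by placing a prior on it, usually a Gaussian process (GP), and choosing each evaluation from the posterior.
Once the prior and the horizon $T$ are fixed, there is a best policy.
We write $\OPT_T$ for its expected cumulative regret.
The dynamic program that defines this policy is far too large to solve, so practical methods maximize an acquisition function instead.

Much of the theory of BO aims to show that little is lost by doing so.
\citet{srinivas} bound the regret of the GP upper confidence bound (GP-UCB) algorithm through the maximum information gain $\gamma_T$.
\citet{takeno} randomize its confidence parameter to reduce over-exploration and obtain expected regret $O(\sqrt{T\gamma_T\log|\cX|})$ on a finite domain $\cX$.
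For the squared exponential (SE) kernel on a cube of fixed dimension, a randomized UCB rule is now known to be within $O(\log\log T)$ of $\OPT_T$ \citep{zheng}.
This progress suggests a general question: can a sufficiently well-designed efficient algorithm attain the order of $\OPT_T$ for every prior that it is given?

We answer this question in the negative, under standard complexity assumptions.
For a known SE kernel with unit noise, efficient algorithms must lose a factor $(\log|\cX|)^{1-\varepsilon}$, and on large domains this factor is a fixed power of $T$ (Theorem~\ref{thm:known}).
Here an efficient algorithm may spend time polynomial in $|\cX|$, so it can compute the posterior and scan the whole domain at every iteration.
The result therefore covers GP-UCB with any efficiently generated confidence parameters, Thompson sampling, and Monte Carlo implementations of entropy search and of fixed-depth lookahead.
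It also applies to estimating the number $\OPT_T$.
Hence no efficiently computable complexity measure characterizes the Bayes-optimal regret up to constants, or up to powers of $\log T$.

In applications, the kernel's hyperparameters are often given a prior of their own \citep{snoek,eriksson}.
We show that this makes the gap appear on small domains (Theorem~\ref{thm:unknown}).
One unknown bit about which input variables are relevant forces a loss of $T^{1/(\log\log T)^{O(1)}}$ even when $|\cX|\le T$.
With at most $T$ candidate kernels, efficient algorithms cannot even make the normalized average regret vanish on all instances where the optimal policy does.

Section~\ref{sec:background} fixes the model, and Section~\ref{sec:instances} constructs the hard instances.
Section~\ref{sec:analysis} states their regret bounds and derives the two theorems.
Section~\ref{sec:conclusion} discusses limitations, and the appendices contain the remaining proofs.

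\subsection{Related Work}

In the Bayesian setting, general regret bounds are due to \citet{srinivas}, \citet{russo14}, and \citet{takeno}.
Rates near $\sqrt T$ for smooth priors in fixed dimension are given by \citet{scarlett}, \citet{iwazaki}, \citet{takenoiwazaki}, and \citet{zheng}.
In the frequentist setting, \citet{ma} show that $\sqrt{T\gamma_T}$ is the minimax rate up to logarithmic factors for general continuous kernels.
The lower bounds in this literature are information-theoretic and do not distinguish efficient policies from inefficient ones.

For independent arms with discounting, the Bayes-optimal policy is an index rule \citep{gittins}.
\citet{singhvi} determine the Bayes regret of certain isotropic high-dimensional Gaussian bandits.
For correlated priors in general, \citet{bubeck} remark that finding the optimal policy appears computationally hopeless.
We know of no published result that rules out approximating its regret for GP priors.

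The closest hardness results concern other tasks: general partially observed control \citep{papadimitriou}, maximum entropy sampling \citep{ko}, the optimistic step over an implicitly described action set \citep{dani}, and reinforcement learning with linear value functions \citep{kane}.
Our second construction encodes a dense subgraph in a covariance matrix, which recalls the reduction of \citet{berthet} for sparse principal components.
There the hard task is inference.
Here both covariance matrices are known, and the hard task is choosing what to observe.

Our instances use points that are suboptimal but informative, an idea from \citet{russo18} and \citet{lattimore17}.
The other borrowed ingredients are the Min-Rep form of label cover \citep{kortsarz}, subsampling of its constraints \citep{dinitz}, nearly orthogonal vectors from polynomials \citep{devore}, superconcentration of Gaussian maxima \citep{chatterjee}, the method of mixtures \citep{abbasi}, and the change of measure of \citet{auer}.

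\section{Background}
\label{sec:background}

\subsection{Bayesian Optimization}

Let $\cX\subset\RR^d$ be finite, with $|\cX|\ge2$.
At iteration $t$, a policy chooses $x_t\in\cX$ from the past observations and its own randomness.
It then observes $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t$ are independent $\cN(0,1)$ variables unless another variance is stated.
We write $|\cdot|$ for the Euclidean norm of a vector, and $\log$ is the natural logarithm.

\subsection{Regularity Assumptions}

We prove lower bounds, so a narrower class of priors gives a stronger result.

\begin{assumption}
\label{asm:se}
Coordinate projections $\Pi_1,\dots,\Pi_J$ of $\RR^d$ are given.
An unobserved index $b$ is uniform on $\{1,\dots,J\}$.
Given $b$, the function $f$ is a zero-mean GP with kernel
\[
k_b(x,x')=\exp\bigl(-|\Pi_b(x-x')|^2/2\bigr).
\]
\end{assumption}

The \emph{known-kernel} case is $J=1$ and $\Pi_1=I$.
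For $J>1$, the model is the SE kernel with automatic relevance determination and $J$ candidate vectors of inverse lengthscales in $\{0,1\}^d$.
The posterior is an explicit mixture of $J$ Gaussians.

\subsection{Regret}

Put $f^*=\max_{x\in\cX}f(x)$ and $r_t=f^*-f(x_t)$.
The Bayesian cumulative regret of a policy $\pi$, and its optimal value, are
\[
\BCR_T(\pi)=\EE\sum_{t=1}^T r_t,\qquad \OPT_T=\inf_\pi\BCR_T(\pi).
\]
The infimum is over all policies, with no limit on computation.
These policies know the prior but observe neither $b$ nor $f$ directly.
A policy that ignores the data has regret exactly $T\,\EE f^*$.

\subsection{Efficient Algorithms}

An algorithm receives the list $\cX$ of rational points, the projections, and $T$ in unary.
It may be randomized and may read digits of the observations.
Its worst-case running time is measured in the length of this input, and \emph{quasi-polynomial} time means $2^{(\log n)^{O(1)}}$ on inputs of length $n$.
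An algorithm is \emph{$\Gamma$-competitive} if $\BCR_T\le\Gamma\cdot\OPT_T$ on every instance.

The randomized exponential time hypothesis (rETH) implies that no bounded-error randomized algorithm solves 3SAT with $n$ variables in time $2^{o(n)}$.
We use three published results.
A \emph{projection game} is a bipartite multigraph in which each edge carries a map from the labels of its left endpoint to those of its right endpoint.
Its \emph{value} is the largest fraction of edges whose maps are respected by one labeling of the vertices.

\begin{theorem}[\citealp{moshkovitz}]
\label{thm:mr}
There is a constant $c_1$ such that, for $n^{-1/c_1}\le\eta\le1/2$, a 3SAT formula of size $n$ reduces to a projection game with at most $(n/\eta)^{c_1}$ edges and at most $\exp(\eta^{-c_1})$ labels.
The value is $1$ if the formula is satisfiable and at most $\eta$ otherwise.
The reduction takes time polynomial in these two bounds.
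\end{theorem}

\begin{theorem}[\citealp{dinur}]
\label{thm:ds}
If a projection game has value at most $\eta$, then its $s$-fold parallel repetition has value at most $(4\eta)^{s/4}$.
\end{theorem}

\begin{theorem}[\citealp{manurangsi}]
\label{thm:dks}
Assume rETH.
There is a constant $c_2$ such that no randomized polynomial-time algorithm, given a graph on $n$ vertices and an integer $\kappa$, distinguishes the following cases:
the graph has a $\kappa$-clique, or every $\kappa$ vertices span at most $\binom{\kappa}{2}n^{-1/(\log\log n)^{c_2}}$ edges.
\end{theorem}

The last result is stated in its source for deterministic algorithms and the deterministic hypothesis.
Its proof is a deterministic reduction, which gives the form above as well.

\section{Problem Instances}
\label{sec:instances}

We build the instances for linear objectives and then shrink them to a scale at which an SE sample path is nearly linear.
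Shrinking makes every observation weaker, so our lower bounds must hold at every noise level.

\begin{definition}
\label{def:linear}
A \emph{linear instance} consists of a finite set $\cX$, a horizon $H$, and projections $\Pi_b$ with $|\Pi_bx|\le3$ for all $b$ and $x\in\cX$.
Its objective is $f(x)=\ip{\theta}{\Pi_bx}$, where $\theta\sim\cN(0,I)$ and $b$ is uniform and independent of $\theta$.
\begin{itemize}
\item It is \emph{$V$-easy} if, with unit noise, some policy has $\BCR_H\le V$, and the queries of this policy do not change when a common constant is added to all observations.
\item It is \emph{$V$-hard} if, for every integer $v\ge1$, every policy has $\BCR_{vH}\ge vV$ when the noise variance is $v$.
\end{itemize}
\end{definition}

\subsection{Instance with a Known Kernel}
\label{sec:inst-known}

A \emph{key system} consists of a set $\cP$ of keys and $m$ targets.
Each target $j$ has a nonempty set $\cR_j$ of pairs of distinct keys.
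A set of keys \emph{covers} $j$ if it contains a pair in $\cR_j$.

\begin{lemma}
\label{lem:keys}
Fix an integer $a\ge20$.
Let a 3SAT formula of large size $n$ and an integer $\ell\in[\log^2n,n]$ be given, and put $h=\ell^a$.
In randomized time $2^{O(\ell)}$ one can construct a key system with $|\cP|\le e^\ell$ and $h^{240}\le m\le n^{O(1)}$ that has the following properties.
\begin{itemize}
\item[(Y)] If the formula is satisfiable, some $m/h^{240}$ keys cover all targets.
\item[(N)] Otherwise, with probability at least $0.9$, every set of at most $m/\ell^7$ keys covers at most $2m/\ell^6$ targets.
\end{itemize}
\end{lemma}

Appendix~\ref{app:keys} gives the proof.
For large $n$ we have $m\le e^{\ell/2}$.

Choose a prime $q\in[h^4,2h^4]$.
For each polynomial of degree less than $h$ over $\mathbb F_q$, take the indicator vector of its graph, divided by $\sqrt q$.
This gives a set $\cC\subset\RR^{q^2}$ of $q^h$ unit vectors with pairwise inner products at most $h^{-3}$.
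Put
\[
M=\sqrt{2\log|\cC|},\qquad \delta=h^{-3},\qquad H=mh^5,
\]
so that $h\le M^2\le9h\log h$.
The vector $\theta$ has a block $g_p\in\RR^{q^2}$ for every $p\in\cP\cup\{0\}$, where $0$ is an extra symbol, and a block $u\in\RR^m$.
We take $J=1$ and $\Pi_1=I$, and specify each point by its value as a linear form in $\theta$:
\begin{align*}
\text{probes:}\quad&\pm g_{p,i} && p\in\cP\cup\{0\},\ i\le q^2,\\
\text{routes:}\quad&\ip{c}{g_p}+\ip{c'}{g_{p'}}\pm u_j/M && j\le m,\ (p,p')\in\cR_j,\ c,c'\in\cC,\\
\text{main points:}\quad&(2+10\ell/M^2)\ip{c}{g_0}+\delta u_j && j\le m,\ c\in\cC.
\end{align*}
All points have norm at most $3$, and $\log|\cX|\le2M^2$.

The maximizer is almost always a main point, so a good policy must find a nearly largest $u_j$.
The coefficient $\delta$ is too small for it to do so by querying main points, and it must use routes.
For each key, $\max_c\ip{c}{g_p}$ is $M\pm O(\ell/M)$ with high probability.
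A route can therefore be queried at regret $O(\ell/M)$ once both of its keys have been learned, but costs order $M$ otherwise.
This ratio of nearly $M^2\asymp\log|\cX|$ is the source of the gap.
Learning a key pays off only if the key serves many targets.

\subsection{Instance with an Unknown Kernel}
\label{sec:inst-unknown}

Let $G$ be a graph on $n$ vertices.
Let $2\le\kappa\le n$, $1\le z\le\binom\kappa2$, and $\ell\in[\log^4n,n]$ be integers.
Let $q$ be the power of two with $\ell^2\le zq/(2n^2)<2\ell^2$, and put $R=\kappa q\ell^4$.
Then $\kappa q\ge4n\ell^2$ and $R=n^{O(1)}$.

We first encode one bit $\beta\in\{\pm1\}$ in a \emph{dictionary} of $nq$ vectors, indexed by pairs $(o,i)$ of a vertex $o$ and an integer $i\le q$.
Let $(e_i)$ be the standard basis of $\RR^q$ and $(\tilde e_i)$ the orthonormal Hadamard basis.
Each edge $\{o<o'\}$ has two blocks of $q$ coordinates, named $+$ and $-$, of which only block $\beta$ is active.
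On these two blocks, the vector $(o,i)$ equals $(e_i,e_i)/\sqrt{2n}$, the vector $(o',i)$ equals $(\tilde e_i,-\tilde e_i)/\sqrt{2n}$, and the vectors of other vertices vanish.
Each vector $(o,i)$ also has a private, always active coordinate equal to $\sqrt{1-\deg(o)/(2n)}$.
The values $w=(w_x)$ of these vectors satisfy
\begin{equation}
\label{eq:dict}
w\sim\cN(0,I+\beta B),\qquad
B_{(o,i),(o',i')}^2=\frac{\mathbf 1\{\{o,o'\}\in G\}}{4n^2q},\qquad \|B\|_{\rm op}\le\frac12 .
\end{equation}
The norm bound holds because each nonzero block of $B$ is an orthogonal matrix divided by $2n$.

The instance has $J=2^s$ kernels, indexed by $b\in\{\pm1\}^s$, and one dictionary for each bit of $b$, on disjoint coordinates.
It has $\ell$ further always active coordinates, with values $u_1,\dots,u_\ell$.
Finally, it has one coordinate for each $b'\in\{\pm1\}^s$, active only when $b'=b$.
Let $w_0$ be the entry of $\theta$ at the active one.
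The sum of the unit vectors of these $J$ coordinates has value $w_0$ for every $b$.
The points have the following values:
\begin{align*}
\text{probes:}\quad&\pm w_0/\ell\quad\text{and}\quad\pm w_x/\ell && x\text{ in any dictionary},\\
\text{main points:}\quad& u_i/\sqrt{\log\ell}\pm\delta w_0\mathbf 1\{b'=b\} && i\le\ell,\ b'\in\{\pm1\}^s.
\end{align*}
We put $\delta=R/H$ and use two choices of the remaining parameters:
\begin{equation}
\label{eq:choices}
\text{(I)}\quad J=2,\ H=25R^2;\qquad\qquad
\text{(II)}\quad 50R\le J<100R,\ H=R.
\end{equation}
In both cases $H\delta^2/(2J)\le0.01$, and $s\le\ell$ for large $n$.

A good policy must learn $b$.
No single probe has a law that depends on $b$.
The information lies in correlations along the edges of $G$, so a policy gains it quickly only by probing a dense subgraph.

\section{Regret Analysis}
\label{sec:analysis}

We first transfer linear instances to the SE kernel and then treat the two constructions.
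Throughout, $n$ is sufficiently large, and implicit constants may depend on $a$.

\subsection{Transfer to the Squared Exponential Kernel}

\begin{lemma}
\label{lem:embed}
Consider a linear instance with objective $f_{\rm lin}$ and with $H$ larger than an absolute constant.
Put $\rho=1/\lceil H^2\log|\cX|\rceil$ and $T=H/\rho^2$.
Replace the points $x$ by distinct rational points $\tilde x$ with $|\tilde x-\rho x|\le\rho^2$, and let $f$ follow Assumption~\ref{asm:se} on these points.
Then:
\begin{itemize}
\item if the linear instance is $V$-easy, $\OPT_T\le(V+1)/\rho$;
\item if it is $V$-hard, $\OPT_T\ge(V-1)/\rho$;
\item $|\EE f^*-\rho\,\EE f^*_{\rm lin}|\le\rho/H$.
\end{itemize}
\end{lemma}

The proof, in Appendix~\ref{app:embed}, uses only a second-order expansion of the kernel.
It applies equally to Mat\'ern kernels with $\nu>2$ and a suitable fixed lengthscale, and so do both theorems below.

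We will also use that the regret of an algorithm can be measured.
Its cumulative regret has second moment $O(T^2\log|\cX|)$.
Averaging $O(T^2\log|\cX|)$ simulated runs therefore estimates $\BCR_T$ within $1$, with probability $0.99$.
It suffices to generate $f$ to polynomially many bits, by the total variation bound in Appendix~\ref{app:embed}.

\subsection{Expected Regret with a Known Kernel}

\begin{proposition}
\label{prop:known}
The instance of Section~\ref{sec:inst-known} is $O(m\ell M)$-easy if the key system satisfies the conclusion of (Y).
It is $(mM^3/\ell^{14})$-hard if the key system satisfies the conclusion of (N).
\end{proposition}

Appendices~\ref{app:known-up} and~\ref{app:known-low} prove the two claims.
They yield our first main result.

\begin{theorem}[Known kernel]
\label{thm:known}
Consider the known SE kernel with zero mean and unit noise.
\begin{itemize}
\item[(a)] Assume that 3SAT has no randomized quasi-polynomial-time algorithm.
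Then, for all constants $\varepsilon\in(0,1)$ and $C\ge0$, no quasi-polynomial-time algorithm is $O\bigl((\log|\cX|)^{1-\varepsilon}\log^C(2T)\bigr)$-competitive.
\item[(b)] There is a constant $c>0$ such that, under rETH, no polynomial-time algorithm is $O(T^c)$-competitive.
\end{itemize}
Under the same assumptions and time bounds, $\OPT_T$ cannot be estimated within these factors.
\end{theorem}

\begin{proof}
Given a formula of size $n$, apply Lemma~\ref{lem:keys}, the construction of Section~\ref{sec:inst-known}, and Lemma~\ref{lem:embed}.
The resulting instance is built in time $2^{O(M^2)}$ and has $T=n^{O(1)}$.
By Proposition~\ref{prop:known}, satisfiable formulas give $\OPT_T=O(m\ell M/\rho)$.
Unsatisfiable formulas give $\OPT_T\ge mM^3/(2\ell^{14}\rho)$ with probability at least $0.9$.
The ratio of these thresholds is $\Omega(M^2/\ell^{15})$.
Hence an estimate of $\OPT_T$ within a factor $o(M^2/\ell^{15})$ decides satisfiability with bounded error.
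So does measuring the regret of an $o(M^2/\ell^{15})$-competitive algorithm.

For (a), take $\ell=\lceil\log^2n\rceil$ and $a\ge\max\{20,(16+C)/\varepsilon\}$.
Then $\log(2T)\le\ell$ and $M^{2\varepsilon}\ge\ell^{16+C}$, so
\[
(\log|\cX|)^{1-\varepsilon}\log^C(2T)\le 2M^{2-2\varepsilon}\ell^C\le 2M^2/\ell^{16}.
\]
Since $M^2=(\log n)^{O(1)}$, the whole test takes quasi-polynomial time in $n$.

For (b), take $a=20$ and $\ell=\lfloor n^{1/100}\rfloor$.
Then $M^2/\ell^{15}\ge\ell^5$, which exceeds $T^{2c}$ for a small constant $c$.
The test takes time $2^{O(M^2)}=2^{O(n^{1/4})}$.
A formula has at most cubically many distinct clauses in its number of variables, so this contradicts rETH.
\end{proof}

Theorem~\ref{thm:known} also limits regret analysis itself.
The quantity $\gamma_T$ can be approximated within a constant factor by a greedy algorithm \citep{srinivas}, and $\EE f^*$ can be estimated by sampling.
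No formula that is efficiently computable from such quantities can be tight for all SE instances within the stated factors.

\subsection{Expected Regret with an Unknown Kernel}

\begin{proposition}
\label{prop:unknown}
For either choice in~\eqref{eq:choices}, the instance of Section~\ref{sec:inst-unknown} has $\EE f^*=\Theta(1)$.
It is $O(R/\ell)$-easy if some $\kappa$ vertices of $G$ span at least $z$ edges.
It is $(R/200)$-hard if every $\kappa$ vertices span at most $z/\ell^9$ edges.
\end{proposition}

Appendix~\ref{app:unknown} contains the proof.

\begin{theorem}[Unknown kernel]
\label{thm:unknown}
Assume rETH.
There are constants $c_0,c_3>0$ such that the following holds with $\Gamma(T)=T^{1/(\log\log T)^{c_3}}$.
For every polynomial-time algorithm, there are instances of each kind below that satisfy Assumption~\ref{asm:se} and $|\cX|\le T$, with $T$ arbitrarily large.
\begin{itemize}
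\item[(a)] There are $J=2$ kernels and $\OPT_T\le\sqrt T/\Gamma(T)$, but the algorithm has $\BCR_T\ge c_0\sqrt T$.
\item[(b)] There are $J\le T$ kernels and $\OPT_T\le T\,\EE f^*/\Gamma(T)$, but the algorithm has $\BCR_T\ge c_0T\,\EE f^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Take an input of Theorem~\ref{thm:dks}, with $z=\binom\kappa2$ and $\ell=\lfloor n^{1/(9(\log\log n)^{c_2})}\rfloor$.
Apply Section~\ref{sec:inst-unknown} and Lemma~\ref{lem:embed}.
This takes polynomial time and gives $n\le R^5\le T\le n^{O(1)}$.
Moreover, $|\cX|=2snq+2+2\ell J\le T$ and $J\le T$.
By Proposition~\ref{prop:unknown}, $\OPT_T=O(R/(\ell\rho))$ if $G$ has a $\kappa$-clique, and $\OPT_T\ge R/(400\rho)$ in the other case.

With choice (I), $R/\rho=\sqrt T/5$.
With choice (II), $R/\rho=T\rho=\Theta(T\,\EE f^*)$.
For $c_3=c_2+1$ we have $\Gamma(T)=o(\ell)$, so graphs with a clique give instances that obey the stated bounds on $\OPT_T$.
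Suppose that, for a small enough $c_0$, an algorithm stayed below the stated lower bound on all large instances of that kind.
Measuring its regret would then distinguish the two cases of Theorem~\ref{thm:dks}.
\end{proof}

Proposition~\ref{prop:unknown} allows any threshold $z$ and loses only a fixed power of the gap.
If the densest $\kappa$-subgraph problem is hard to approximate within some fixed power of $n$, the same proof gives $\Gamma(T)=T^c$ for a constant $c>0$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the regret attainable in principle under a GP prior and the regret attainable by efficient computation can have different orders.
The gap remains when inference and acquisition maximization are easy, so it comes from planning the exploration.
For a known SE kernel, it changes the exponent of $T$.
Under a hyperprior, it separates vanishing from non-vanishing normalized average regret.

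Our results are worst-case statements about high-dimensional point sets and depend on the stated complexity assumptions.
They do not apply to a fixed kernel on a cube of fixed dimension.
The constant $c$ in Theorem~\ref{thm:known} is very small, and we have not determined its best value or the best power of $\log|\cX|$.
It would be useful to know whether a gap also occurs on random point sets.

\appendix

\section{Auxiliary Lemmas}
\label{app:aux}

We use the following standard facts.
For $Z\sim\cN(0,1)$, we have $\Pr(|Z|>x)\le e^{-x^2/2}$ for $x\ge0$, and $\Pr(Z>x)\ge e^{-x^2/2}/(6x)$ for $x\ge1$.
Hence $K$ independent copies satisfy
\begin{equation}
\label{eq:lowtail}
\Pr\Bigl(\max_{i\le K}Z_i\le x\Bigr)\le\exp\bigl(-Ke^{-x^2/2}/(6x)\bigr),\qquad x\ge1 .
\end{equation}
The expected largest square of $K$ centered Gaussians with variances at most $1$ is $O(\log 2K)$, whatever their dependence.

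\subsection{Posterior Means under Adaptive Sampling}

Suppose that $\theta\sim\cN(0,I)$ and $y_t=\ip{x_t}{\theta}+\epsilon_t$ with noise variance $v$.
Let $\cF_t$ be generated by the policy's randomness and the first $t$ observations, so that $x_{t+1}$ is $\cF_t$-measurable.
The posterior covariance is $\Sigma_t=(I+v^{-1}\sum_{i\le t}x_ix_i^\top)^{-1}$.

Fix a block of coordinates.
Let $\mu_t$ be its posterior mean, $P_t$ the corresponding diagonal block of $I-\Sigma_t$, and $\bar x_i$ the corresponding part of $x_i$.
Since $(I+A)^{-1}\succeq I-A$ for $A\succeq0$,
\begin{equation}
\label{eq:explained}
0\preceq P_t\preceq I,\qquad P_t\preceq v^{-1}\sum_{i\le t}\bar x_i\bar x_i^\top .
\end{equation}
The matrix $P_{t+1}$ is $\cF_t$-measurable, and $\mu_{t+1}-\mu_t\sim\cN(0,P_{t+1}-P_t)$ given $\cF_t$.
Thus, for each fixed vector $\lambda$,
\begin{equation}
\label{eq:mart}
\exp\bigl(\ip{\lambda}{\mu_t}-\lambda^\top P_t\lambda/2\bigr)\quad\text{is a martingale with mean }1.
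\end{equation}

\begin{lemma}
\label{lem:mixture}
With probability at least $1-e^{-x}$, we have $|\mu_t|^2\le2\tr P_t+4x$ for all $t$.
\end{lemma}

\begin{proof}
Averaging~\eqref{eq:mart} over $\lambda\sim\cN(0,I)$ gives the martingale
\[
\det(I+P_t)^{-1/2}\exp\bigl(\mu_t^\top(I+P_t)^{-1}\mu_t/2\bigr)\ge\exp\bigl(|\mu_t|^2/4-\tr P_t/2\bigr).
\]
Apply the maximal inequality for nonnegative martingales.
\end{proof}

\begin{lemma}
\label{lem:targets}
Let the block be $u\in\RR^m$ with $m$ large, and put $\lambda=\sqrt{2\log m}$.
If $\EE\tr P_T\le m/\lambda^{10}$, then every $\cF_T$-measurable index $\hat\jmath$ satisfies $\EE[\max_ju_j-u_{\hat\jmath}]\ge1/\lambda$.
\end{lemma}

\begin{proof}
Let $\tau_j$ be the last $t\le T$ with $(P_t)_{jj}\le\lambda^{-2}$.
This is a stopping time, because $(P_t)_{jj}$ is nondecreasing and predictable.
By~\eqref{eq:mart},
\[
\EE e^{\lambda\mu_{\tau_j,j}}\le\sqrt e,\qquad
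\EE e^{2\lambda\mu_{\tau_j,j}}\le e^2,\qquad
\EE[e^{\lambda\mu_{T,j}}\mid\cF_{\tau_j}]\le e^{\lambda^2/2}e^{\lambda\mu_{\tau_j,j}} .
\]
Splitting on $\{\tau_j=T\}$ and using the Cauchy--Schwarz inequality gives $\EE e^{\lambda\mu_{T,j}}\le\sqrt e+em\sqrt{\Pr(\tau_j<T)}$.
Markov's inequality gives $\sum_j\Pr(\tau_j<T)\le m/\lambda^8$.
Hence
\[
\sum_j\EE e^{\lambda\mu_{T,j}}\le m\sqrt e+em^2/\lambda^4\le m^2/\lambda^3 .
\]
By Jensen's inequality, $\EE u_{\hat\jmath}\le\EE\max_j\mu_{T,j}\le\lambda-3(\log\lambda)/\lambda$.

On the other hand, \eqref{eq:lowtail} shows that $\max_ju_j\le\lambda-1.5(\log\lambda)/\lambda$ has probability at most $e^{-\sqrt\lambda/7}$.
Therefore $\EE\max_ju_j\ge\lambda-2(\log\lambda)/\lambda$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}
\label{app:embed}

Extend $f$ to $\RR^d$.
Given $b$, the variables $f(0)\sim\cN(0,1)$ and $\nabla f(0)\sim\cN(0,\Pi_b)$ are independent.
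We may therefore take $f_{\rm lin}(x)=\ip{\nabla f(0)}{x}$.
Put $\bar f(x)=f(0)+\rho f_{\rm lin}(x)$.

With $\psi(y)=e^{-y/2}$ and $y=\rho^2|\Pi_bx|^2\le9\rho^2$, the conditional variance of $f(\rho x)-\bar f(x)$ is
\[
2+y-2\psi(y)+4y\psi'(y)=O(y^2).
\]
The variance of $f(\tilde x)-f(\rho x)$ is also $O(\rho^4)$.
These bounds need only $\psi\in C^2[0,\infty)$, $\psi(0)=1$, and $\psi'(0)=-1/2$, which covers the Mat\'ern case.
Thus $\omega=\max_x|f(\tilde x)-\bar f(x)|$ satisfies $\EE\omega^2=O(\rho^4\log|\cX|)$.
This proves the claim on $\EE f^*$.

Fix a policy and a realization of $f$.
By the chain rule and Pinsker's inequality, the histories generated by $f$ and by $\bar f$ are within total variation distance $\omega\sqrt T/2$.
The corresponding expected regrets therefore differ by at most
\[
2\omega T+\frac{\omega\sqrt T}{2}\cdot T\rho\,(\max f_{\rm lin}-\min f_{\rm lin}).
\]
The expectation of this quantity is $O(H^{3/2}\log|\cX|)$, which is at most $1/\rho$.

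It remains to analyze $\bar f$.
Dividing its observations by $\rho$ gives the linear instance with noise variance $v=\rho^{-2}$, horizon $vH$, and an independent additive offset.
In the easy case, repeat every query of the unit-noise policy $v$ times and average.
The offset has no effect, and the regret for $\bar f$ is at most $\rho vV=V/\rho$.
In the hard case, revealing the offset can only help, so the regret is at least $\rho vV$.
\qed

\section{Proofs for the Known Kernel}
\label{app:known}

\subsection{Proof of Lemma~\ref{lem:keys}}
\label{app:keys}

Apply Theorem~\ref{thm:mr} with $\eta=\ell^{-1/(2c_1)}$, and then Theorem~\ref{thm:ds} with a constant number of repetitions.
This gives a projection game with edge set $E$, where $|E|=n^{O(1)}$, with $e^{O(\sqrt\ell)}$ labels, and with value either $1$ or at most $h^{-726}$.

Replace each vertex by as many clones as its degree, so that each side has $|E|$ clones.
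A key is a pair of a clone and a label, and thus $|\cP|\le e^\ell$.
To generate a target, draw a uniform edge and independent uniform clones of its two endpoints.
The pairs of this target are the pairs of keys of these two clones whose labels respect the edge.
Each of the two clones is uniform on its side.
Generate $m=2|E|h^{240}$ targets independently.
A satisfying labeling gives $2|E|$ keys that cover every target, which proves (Y).

For (N), fix a set $S$ of at most $m/\ell^7$ keys, and view it as a list of labels for each clone.
On either side the average list length is at most $2h^{240}$.
A random target therefore involves a list longer than $h^{242}$ with probability at most $4h^{-2}$.

Now label each original vertex by drawing a uniform clone and then a uniform label from its list, with an arbitrary label if the list is empty.
The expected fraction of satisfied edges is at least $h^{-484}$ times the probability that a random target is covered and has two lists of length at most $h^{242}$.
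That probability is therefore at most $h^{-242}$, and $S$ covers a random target with probability at most $5h^{-2}$.

Put $y=2m/\ell^6$.
The probability that $S$ covers at least $y$ targets is at most $(5emh^{-2}/y)^y\le e^{-y}$.
There are at most $(e^\ell+1)^{m/\ell^7}\le e^{3y/4}$ sets $S$.
A union bound proves (N).
\qed

\subsection{The Typical Event}

Write $\xi_p(c)=\ip{c}{g_p}$.
For each $p$, we claim that
\begin{equation}
\label{eq:super}
\Pr\Bigl(\max_{c}\xi_p(c)<M-\ell/M\Bigr)\le2e^{-\ell}.
\end{equation}
By Slepian's inequality, the maximum stochastically dominates $\sqrt{1-h^{-3}}\max_cZ_c+h^{-3/2}Z_0$, where all the $Z$'s are independent standard normals.
By~\eqref{eq:lowtail}, the event $\max_cZ_c<M-\ell/(2M)$ has probability at most $\exp(-e^{\ell/4}/(6M))\le e^{-\ell}$.
Also $\Pr(|Z_0|>\sqrt{2\ell})\le e^{-\ell}$.
Since $h^{-3}M+h^{-3/2}\sqrt{2\ell}\le\ell/(2M)$, the claim follows.

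Let $\cE$ be the event that
\[
\max_{p\in\cP\cup\{0\},\,c\in\cC}|\xi_p(c)|\le M+2\ell/M,\qquad
\max_c\xi_0(c)\ge M-\ell/M,\qquad
\|\theta\|_\infty\le\ell .
\]
Union bounds and~\eqref{eq:super} give $\Pr(\cE^c)\le5e^{-\ell}$.
On $\cE$, probes and routes have values at most $2M+5\ell/M$.
The maximum is then attained at a main point, and
\begin{equation}
\label{eq:fstar}
2M+7\ell/M\le f^*\le2M+15\ell/M .
\end{equation}
We will also use $\EE\max_xf(x)^2=O(M^2)$.

\subsection{Upper Bound in Proposition~\ref{prop:known}}
\label{app:known-up}

Let $S$ be a set of at most $m/h^{240}$ keys that covers all targets.
The policy has four stages and uses only differences of observations.

\emph{Stage 1.}
For each $p\in S\cup\{0\}$ and each $i$, query both probes $\pm g_{p,i}$ exactly $h^{12}$ times.
This gives estimates $\hat g_p$ with $\hat g_p-g_p\sim\cN(0,I/(2h^{12}))$.
Let $\hat c_p$ maximize $\ip{c}{\hat g_p}$ over $\cC$.

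\emph{Stage 2.}
For each target $j$, choose $(p,p')\in\cR_j$ with both keys in $S$.
Query the two routes $\xi_p(\hat c_p)+\xi_{p'}(\hat c_{p'})\pm u_j/M$ exactly $\lceil M^2\rceil$ times each.
Their difference gives an estimate $\hat u_j$ whose error is centered Gaussian, is independent of $\theta$, and has variance at most $1/2$.

\emph{Stage 3.}
Keep the targets with $\hat u_j\ge\frac12\sqrt{\log m}$, up to a limit of $m/h^7$ targets.
For each of them, query its two routes $h^7$ more times each and form a new estimate.
Let $\hat\jmath$ be the target with the largest new estimate, or any target if none was kept.

\emph{Stage 4.}
Query the main point $(\hat c_0,\hat\jmath)$ until time $H$.

The first three stages use $O(mM^2)\le H$ queries.
Consider the event that $\cE$ and all of the following hold.
\begin{enumerate}
\item $\max_c\xi_p(c)\ge M-\ell/M$ for all $p\in S$.
By~\eqref{eq:super}, this fails with probability at most $2e^{-\ell/2}$.
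\item $|\ip{c}{\hat g_p-g_p}|\le h^{-5}$ for all $p\in S\cup\{0\}$ and $c\in\cC$.
This fails with probability at most $m|\cC|e^{-h^2}$.
\item At most $m/h^7$ targets pass the threshold.
Each passes with probability at most $m^{-1/12}\le h^{-20}$, so this fails with probability at most $h^{-13}$.
\item The best target passes the threshold.
By~\eqref{eq:lowtail} with $x=\sqrt{\log m}$, this fails with probability at most $e^{-m^{1/3}}+m^{-1/4}$.
\item All estimates in Stage 3 have error at most $h^{-2}$.
This fails with probability at most $me^{-h^3/M^2}$.
\end{enumerate}
The total failure probability is at most $2h^{-13}$.
By the Cauchy--Schwarz inequality, failure contributes $O(HMh^{-13/2})=O(m)$ to the regret.

On the event above, Stage 1 makes $O(m/h^{220})$ queries, each with regret $O(M)$.
Every route queried has value at least $2M-5\ell/M$, and hence regret at most $20\ell/M$ by~\eqref{eq:fstar}.
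Stages 2 and 3 therefore cost $O(m\ell M)$.
Each query in Stage 4 costs at most $6h^{-5}+2\delta h^{-2}=8h^{-5}$, for a total of at most $8m$.
\qed

\subsection{Lower Bound in Proposition~\ref{prop:known}}
\label{app:known-low}

Fix the noise variance $v$, and suppose that some policy has $\BCR_{vH}\le vmM^3/\ell^{14}$.

A query \emph{touches} a key $p\in\cP$ if its block at $p$ is nonzero.
That block is then a unit vector.
A key is \emph{open} once it has been touched at least $vM^2/16$ times.
A query is \emph{locked} if it touches a key that was not open before the query.
Let $Q$ be the number of locked queries.

\emph{Locked queries are expensive.}
Apply Lemma~\ref{lem:mixture} with $x=2\ell$ to each block $g_p$, and use~\eqref{eq:explained}.
With probability at least $1-e^{-\ell}$, at all times, the posterior mean of $g_p$ for every unopened key $p$ has squared norm at most $M^2/8+8\ell\le M^2/4$.

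Let $I_t$ indicate that query $t$ touches an unopened key whose posterior mean at time $t-1$ has norm at most $M/2$.
Then $\EE Q\le\sum_t\EE I_t+vHe^{-\ell}$.
Put
\[
Y=f^*-\max_{p,c}|\xi_p(c)|-\max_j|u_j|/M .
\]
On $\cE$ we have $Y\ge0.9M$, so $\EE(0.9M-Y)_+=O(Me^{-\ell/2})$.
If $I_t=1$, let $p$ be the first key that witnesses this, and let $\bar x_t$ be the block of $x_t$ at $p$.
Then $r_t\ge Y-\ip{\bar x_t}{g_p}$.
The variables $I_t$, $p$, and $\bar x_t$ are $\cF_{t-1}$-measurable, so
\[
\EE r_t\ge\EE[I_t(Y-M/2)]\ge0.4M\,\EE I_t-O(Me^{-\ell/2}).
\]
Summing over $t$ gives
\begin{equation}
\label{eq:locked}
\EE Q\le2.5\,\BCR_{vH}/M+O(vHe^{-\ell/2})\le3vmM^2/\ell^{14}.
\end{equation}

\emph{Little is learned about the targets.}
Each query touches at most two keys, so at most $32Q/(vM^2)$ keys are open at the end.
By~\eqref{eq:locked}, this number exceeds $m/\ell^7$ with probability at most $96/\ell^7$.
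By (N), the expected number of targets covered by the open keys is therefore at most $2m/\ell^6+96m/\ell^7$.

For a target that is not covered at the end, every query to one of its routes was locked.
Let $P$ be the matrix $P_{vH}$ of the block $u$.
Bound $P_{jj}$ by $1$ for covered targets, and by the second part of~\eqref{eq:explained} for the others.
This gives
\[
\EE\tr P\le\frac{2m}{\ell^6}+\frac{96m}{\ell^7}+\frac{\EE Q}{vM^2}+H\delta^2\le\frac m{\ell^5},
\]
where we used $H\delta^2=m/h$.
Since $2\log m\le\ell$, Lemma~\ref{lem:targets} applies.

\emph{The remaining regret is large.}
Let $j_t$ be the target index of $x_t$ if $x_t$ is a main point, and let $j_t=1$ otherwise.
On $\cE$ we have $r_t\ge\delta(\max_ju_j-u_{j_t})$.
For main points this is immediate, and for other points it follows from $r_t\ge2\ell/M\ge2\delta\ell$.
By Lemma~\ref{lem:targets} and the Cauchy--Schwarz inequality,
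\[
\EE r_t\ge\delta\bigl(\ell^{-1/2}-O(\ell e^{-\ell/2})\bigr)\ge\delta/\ell .
\]
Hence $\BCR_{vH}\ge vmh^2/\ell>vmM^3/\ell^{14}$, a contradiction.
\qed

\section{Proofs for the Unknown Kernel}
\label{app:unknown}

Let $\cE$ now be the event that $\max_iu_i\ge\sqrt{\log\ell}$ and that all probes have absolute value at most $1/2$.
By~\eqref{eq:lowtail} and a union bound, $\Pr(\cE^c)\le2\exp(-\ell^{1/3})$.
This is smaller than every fixed power of $1/n$.
We also have $\EE\max_xf(x)^2=O(1)$, and hence $\EE f^*=\Theta(1)$.
On $\cE$,
\[
f^*=\max_iu_i/\sqrt{\log\ell}+\delta|w_0|,
\]
and every probe has regret at least $1/2+\delta|w_0|$.

\subsection{Upper Bound in Proposition~\ref{prop:unknown}}

Let $S$ index the $\kappa q$ dictionary vectors of a set of $\kappa$ vertices that spans at least $z$ edges.
Let $B_S$ be the corresponding principal submatrix of $B$.
By~\eqref{eq:dict}, $\|B_S\|_F^2\ge zq/(2n^2)\ge\ell^2$.

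In each dictionary, query both probes $\pm w_x/\ell$ exactly $\ell^2$ times for every $x\in S$.
Taking differences gives an estimate $\hat w\sim\cN(0,\frac32I+\beta B_S)$, where $\beta$ is the bit of that dictionary.
The statistic $\hat w^\top B_S\hat w$ has mean $\beta\|B_S\|_F^2$ and variance at most $8\|B_S\|_F^2$.
By Chebyshev's inequality, the signs of these statistics give an estimate $\hat b$ with $\Pr(\hat b\ne b)\le8s/\ell^2\le8/\ell$.

Next, query both probes $\pm w_0/\ell$ exactly $\ell^4$ times.
This gives an estimate $\hat w_0$ with $\EE|\hat w_0-w_0|\le1/\ell$.
So far the policy has made $O(R/\ell)$ fixed queries, each with expected regret $O(1)$.

From then on, use only the $\ell$ main points with index $b'=\hat b$ and the sign of $\hat w_0$.
The expected loss from these two choices is at most
\[
H\delta\,\EE\bigl[2|\hat w_0-w_0|+|w_0|\mathbf 1\{\hat b\ne b\}\bigr]=O(R/\ell).
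\]
Among these points run the ordinary UCB algorithm, which is unaffected by a common offset.
It plays an arm with gap $\Delta$ at most $3+16(\log H)/\Delta^2$ times in expectation \citep[Theorem~7.1 and its proof]{lattimore20}.
That arm therefore costs at most $3\Delta+\min\{H\Delta,16(\log H)/\Delta\}$.

Every nonzero gap equals $|u_i-u_{i'}|/\sqrt{\log\ell}$ for some pair $i\ne i'$, and each such variable has density $O(\sqrt{\log\ell})$.
Integrating and summing over pairs bounds the regret of UCB by $O(\ell^2\sqrt{\log\ell}\,\log^2H)=O(R/\ell)$.
Finally, the event $\cE^c$ contributes $o(1)$.
\qed

\subsection{Information in a Dictionary}

\begin{lemma}
\label{lem:kl}
Suppose that every $\kappa$ vertices of $G$ span at most $z/\ell^9$ edges.
Let a policy make at most $vR$ queries to the probes of one dictionary, with noise variance $v$.
Let $L$ be the likelihood ratio of these observations under $w\sim\cN(0,I+\beta B)$ relative to $w\sim\cN(0,I)$.
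Under the latter law, $\EE[-\log L]=O(\ell^{-3}\log n)$.
\end{lemma}

\begin{proof}
Work under $w\sim\cN(0,I)$.
Let $\mu$ and $P$ be the final quantities of Appendix~\ref{app:aux} for the vector $w$.
Every probe involves one entry of $w$, so $P$ is diagonal, with entries $P_x\in[0,1]$.
By~\eqref{eq:explained}, $\sum_xP_x\le R/\ell^2=\kappa q\ell^2$.

For a fixed design, the variables $\zeta_x=\mu_x/\sqrt{P_x}$ at the queried entries are sufficient statistics.
Their law is $\cN(0,I)$ under the reference law and $\cN(0,I+A)$ under the alternative, where $A=\beta P^{1/2}BP^{1/2}$.
The factors due to the policy cancel in a likelihood ratio, so the resulting formula also holds for adaptive designs:
\[
\log L=\tfrac12\zeta^\top\bigl(A-A(I+A)^{-1}A\bigr)\zeta-\tfrac12\log\det(I+A).
\]
Since $\|A\|_{\rm op}\le1/2$ and $\log\det(I+A)\le\tr A=0$,
\[
-\log L\le-\tfrac\beta2\,\mu^\top B\mu+\sum_xP_x(B\mu)_x^2 .
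\]
The process $\mu_t^\top B\mu_t$ is a martingale, because one entry of $\mu_t$ changes at a time and $B$ has zero diagonal.
The first term therefore has mean zero.

Put $V_x=\sum_yB_{xy}^2P_y\le1$, $\alpha=1/(nq\ell^3)$, and $Z_x=(B\mu)_x^2/(\alpha+V_x)$.
Apply~\eqref{eq:mart} to a scalar multiple of row $x$ of $B$, and average the scalar over $\cN(0,1/\alpha)$.
This gives $\EE e^{Z_x/2}\le\sqrt{1+1/\alpha}$, and so $\EE\max_xZ_x=O(\log n)$.
Moreover,
\[
\sum_xP_x(B\mu)_x^2\le\Bigl(\ell^{-3}+\sum_{x,y}B_{xy}^2P_xP_y\Bigr)\max_xZ_x .
\]
It remains to bound the double sum for every realization of $P$.

Let $p_o$ be the average of $P_{(o,i)}$ over $i$, so that $\sum_op_o\le\kappa\ell^2$.
Draw a set $U$ that contains each vertex $o$ independently with probability $p_o$.
Averaging over $\kappa$-subsets shows that $U$ spans at most
$\frac{z}{\ell^9}\bigl(1+\frac{|U|(|U|-1)}{\kappa(\kappa-1)}\bigr)$ edges.
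Taking the expectation over $U$ gives $\sum_{\{o,o'\}\in G}p_op_{o'}\le3z/\ell^5$.
By~\eqref{eq:dict},
\[
\sum_{x,y}B_{xy}^2P_xP_y=\frac q{2n^2}\sum_{\{o,o'\}\in G}p_op_{o'}\le\frac6{\ell^3}. \qedhere
\]
\end{proof}

\subsection{Lower Bound in Proposition~\ref{prop:unknown}}

Fix $v$, and suppose that some policy has $\BCR_{vH}\le vR/200$.
On $\cE$ every probe costs at least $1/2$.
The policy therefore makes more than $vR$ probe queries with probability at most $0.01+o(1)$.
Truncate it, so that it switches permanently to a fixed main point when it would exceed this number.

Let $\mathbb P_b$ be the joint law of $(u,w_0)$ and the history of the truncated policy, given $b$.
Let $\mathbb Q$ be the corresponding law when all dictionary values are independent standard normals and the terms $\pm\delta w_0\mathbf 1\{b'=b\}$ are deleted from the main points.
Let $N_b$ count the queries to main points with $b'=b$.

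The likelihood ratio is the product of one factor for each dictionary and one factor for the main points.
Under $\mathbb Q$, each dictionary is independent of all other variables, which we may treat as randomness of the policy.
Lemma~\ref{lem:kl} therefore gives
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_b)\le O(s\ell^{-3}\log n)+\frac{\delta^2}{2v}\,\EE_{\mathbb Q}[w_0^2N_b].
\]
Since $\sum_bN_b\le vH$, the average over $b$ is at most $o(1)+H\delta^2/(2J)\le0.02$.
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.1$.

Let $A_b=\{N_b\le3vH/4,\ |w_0|\ge0.1\}$.
At most one index $b$ can have $N_b>3vH/4$, so the average of $\mathbb Q(A_b)$ is at least $\frac12\Pr(|w_0|\ge0.1)\ge0.46$.
For the original policy and the true index $b$, the event $A_b\cap\cE$ thus has probability at least $0.46-0.1-0.01-o(1)\ge0.3$.
On this event, at least $vH/4$ queries each have regret at least $0.1\delta$.
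Hence $\BCR_{vH}\ge0.0075\,vR>vR/200$, a contradiction.
\qed

\end{document}
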